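# The minimax risk of sparse Gaussian regression with outliers when a limited number of observations can be inspected

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence measures are used in quality control to decide which records deserve a second look. We ask how such inspections should be allocated and what they are worth. Suppose that at most $k$ of $n$ observations are arbitrary outliers, and that the status of any $q$ observations can be checked without error. We give a randomized rule, driven by a single-case influence measure, that uses at most $q$ inspections on average and estimates a sum of vectors over the good observations without bias. Its variance is at most $k/q$ times the sum of their squared norms, for every dataset.

We then study $s$-sparse regression with standard Gaussian predictors and noise, where $n\le p$ and $\log p\ll s\le p^{1-c}$. When $k/n$ and $s\log(p/s)/n$ are below a small constant, we find the minimax rate for every $q$. It has up to five regimes, including a plateau on which further inspections do not improve the rate. Beyond the plateau, and provided that $\min(q,k)=o(n)$, the minimax squared error is asymptotically $2s\log(p/s)/n_q$, where
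$$n_q=(n-k)\,\frac{q}{q+k}.$$
This exact value holds for any contamination fraction bounded away from one and is attained in polynomial time. The lower bounds cover all sequential inspection schemes.

## 1 Introduction

Large imaging and genomic studies contain records that were damaged during acquisition or processing. When the number of predictors $p$ exceeds the sample size $n$, these records are hard to recognize. Similar outliers can hide one another (*masking*), and they can make good records look suspicious (*swamping*).

Zhao et al. (2013) measured the influence of an observation through its effect on the marginal correlations. Zhao et al. (2019) added random group deletion. Barry et al. (2021) combined group deletion with expectiles in a procedure meant for quality control, which ends by validating the flagged cases. That validation is another test on the same data. In their application, competing measures flag between 22 and 48 of 542 brain scans, and the cases finally declared influential all come from subjects over 30. The test cannot say whether these scans are faulty or only unusual.

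This difficulty is shared by all methods. With a fraction $\varepsilon$ of arbitrary outliers, every estimator has worst-case squared error of order at least $\varepsilon^2$, however large the sample (Gao, 2020). There is also evidence that polynomial-time methods need a sample size quadratic in the sparsity (Brennan and Bresler, 2020; Liu and Novikov, 2024).

A laboratory has one further resource: someone can open the raw record. This is expensive, so a natural job for an influence measure is to direct the effort. We add this resource to the model and ask which observations to inspect, how to use the answers, and how many inspections are needed.

Theorem 1 gives an inspection rule whose guarantee holds for every dataset, and hence for every pattern of masking and swamping. For sparse regression with standard Gaussian predictors, under the growth conditions of Section 2.3, Theorem 2 gives the minimax rate for every budget at small contamination fractions. Theorem 3 gives the exact constant for large budgets when $\min(q,k)=o(n)$. In that range a contaminated sample is worth $n_q$ clean observations, and no group deletion scheme, expectile measure or sequential search has a smaller asymptotic worst-case error. Theorem 4 extends the large-budget rate to an unknown, well-conditioned covariance.

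Several lines of work are close to ours. Correcting errors from a probability sample of records is known in survey editing (Ilves and Laitila, 2009). Our weights have the augmented inverse probability form of Horvitz and Thompson (1952) and Robins et al. (1994), which also underlies prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic and Candès, 2024). There, efficiency depends on how well the missing labels are predicted, whereas Theorem 1 holds for all labelings with at most $k$ outliers. Ting and Brochu (2018) use influence functions to subsample clean data. Gouleakis et al. (2018) use the same kind of verification to certify solutions of optimization problems, and Charikar et al. (2017) combine untrusted data with a small trusted sample. To our knowledge, the minimax risk as a function of the inspection budget has not been determined before.

Section 2 presents the model, the procedure and the theorems. Sections 3 and 4 discuss them. All proofs are in the Supplement.

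## 2 Models and Methods

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard normal density. Limits are taken as $n\to\infty$, with $p,s,k,q$ depending on $n$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constant $c_0$ in Conditions C1 and C2 below. The symbol $\asymp$ denotes equality up to such constants. We put
$$\varepsilon=\frac kn,\qquad L=\log\frac ps,\qquad D=sL,\qquad \Lambda=\log\Big(\mathrm e+\frac{n\varepsilon^2}{D}\Big),\qquad n_q=\frac{(n-k)q}{q+k}.$$

### 2.1 Contamination and inspection

Let $B\subset\{1,\dots,n\}$ be a fixed unknown set with $|B|\le k$, and let $B_i=\mathbb 1(i\in B)$. The good rows, those outside $B$, are independent copies of $(x,y)$ with
$$y=x^{\mathsf T}\beta+e,\tag{1}$$
where $\beta\in\mathbb R^p$ has at most $s$ nonzero entries. The rows in $B$ are arbitrary in both predictors and response. They may depend on $\beta$ and on all the good rows, as in the masking model of Barry et al. (2021).

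A *procedure with budget $q$* sees all the data and knows $s$ and $k$. It inspects at most $q$ rows, one after another, and inspecting row $i$ reveals $B_i$. Each choice may depend on the data, the earlier answers and independent randomization. The procedure then returns $\hat\beta$.

The minimax risk $R(q)$ is the infimum of the numbers $r$ for which some such procedure satisfies
$$\mathbb P(\|\hat\beta-\beta\|^2>r)\le 1/10$$
for every $\beta$, every $B$ and every contamination.

### 2.2 Influence-based inspection

This subsection does not use model (1). Attach a nonzero vector $\psi_i$ to each row, for example its contribution to a score or to the marginal covariances. Call $d_i=\|\psi_i\|^2$ its influence. For $\theta>0$ define
$$\eta_i=\frac{\theta d_i}{1+\theta d_i}.\tag{2}$$
Thus $\eta_i$ is a working probability of being an outlier, with odds proportional to influence. Inspect the rows independently with probabilities $\pi_i$, let $I_i$ indicate inspection, and form weights $w_i$, where
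$$S=\sum_i\eta_i,\qquad \pi_i=\min\Big(1,\frac{q\eta_i}{S}\Big),\qquad w_i=1-\eta_i+\frac{I_i}{\pi_i}(\eta_i-B_i).\tag{3}$$

**Theorem 1.** *Let $0<k<n$ and $q>0$, and choose $\theta$ so that $S=k$. For all nonzero vectors $\psi_1,\dots,\psi_n$ and every $B$ with $|B|\le k$, the expected number of inspections is at most $q$, each $w_i$ has mean $1-B_i$, and*
$$\mathbb E\Big\|\sum_{i=1}^n w_i\psi_i-\sum_{i\notin B}\psi_i\Big\|^2\le\frac kq\sum_{i\notin B}\|\psi_i\|^2 .$$

The outlying vectors do not appear on the right-hand side, and neither does the dimension.

### 2.3 The procedure and its optimality

The contribution of row $i$ to the marginal covariances between the predictors and the residuals $r_i$ is $x_ir_i$. Its squared norm divided by $p$ is close to $r_i^2$ for a good row. We therefore use the squared residual as the influence measure and treat leverage separately.

Fix a small $\tau>0$ and define $A$ by $\mathbb P(|\mathcal N(0,1)|\le A)=1-\tau$. Let $z_{ij}$ be $x_{ij}$ clipped to $[-A,A]$, and let $\mu\le1$ be the second moment of a standard normal variable clipped in the same way. Put $m=\lceil 2A^4\tau^{-2}\log n\rceil$.

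> **Algorithm 1.**
>
> **Pilot step.** Inspect $\lfloor\tau q\rfloor$ rows chosen uniformly at random, and fit the Lasso $\tilde\beta$ to the good ones. Discard all pilot rows. For the other rows put $r_i=y_i-x_i^{\mathsf T}\tilde\beta$ and $d_i=r_i^2+\tau$. Compute (2) with $\theta=k/(n-k)$.
>
> **Leverage step.** Repeat the following at most $4A^2/\tau$ times. If at least $m$ columns satisfy $\sum_i(1-\eta_i)(z_{ij}^2-\mu)>\tau k$, take a set $J$ of $m$ such columns. Flag every row with $m^{-1}\sum_{j\in J}z_{ij}^2>\mu+\tau/2$ by setting $\eta_i=1$.
>
> **Validation step.** Apply (3) with $q'=(1-2\tau)q$ in place of $q$. If the selected rows exceed the remaining budget, return $\tilde\beta$ without inspecting them.
>
> **Estimation step.** Return the vector obtained by soft thresholding
> $$Z_j=\tilde\beta_j+\frac{\sum_iw_iz_{ij}r_i}{(1-\tau)\sum_iw_i}\qquad\text{at level}\qquad\lambda=(1+\sqrt\tau)\sqrt{2L/n_q}.$$

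For fixed $\tau$, the cost is one Lasso fit and $O(np)$ further operations. The results use the following conditions, in which $c_0>0$ is fixed.

**C1.** $n\le p$, $\ s/\log p\to\infty$ and $s\le p^{1-c_0}$.

**C2.** $1\le k\le(1-c_0)n$ and $0\le q\le n$.

**C3.** In model (1), $x\sim\mathcal N(0,\mathbb I_p)$ and $e\sim\mathcal N(0,1)$ are independent.

Condition C1 implies that $L\asymp\log p$ and $D/\log^2p\to\infty$. Condition C2 allows the outliers to be a majority.

**Theorem 2.** *Assume C1–C3. There is $c>0$ such that, if $\varepsilon\le c$ and $D\le cn$, then for large $n$*
$$R(q)\asymp\frac Dn+\min\Big\{\frac{\varepsilon D}{q},\ \frac{\varepsilon^2}{\sqrt{1+\varepsilon q}}+\frac{\varepsilon^2}{\Lambda}\Big\}.$$

When $n\varepsilon^2\gg D$, so that contamination affects the rate, the regimes are as follows.

| Budget $q$, up to constants | Order of $R(q)$ |
|---|---|
| below $1/\varepsilon$ | $\varepsilon^2$ |
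| from $1/\varepsilon$ to $\Lambda^2/\varepsilon$ | $\varepsilon^{3/2}q^{-1/2}$ |
| from $\Lambda^2/\varepsilon$ to $D\Lambda/\varepsilon$ | $\varepsilon^2/\Lambda$ |
| from $D\Lambda/\varepsilon$ to $k$ | $\varepsilon D/q$ |
| above $k$ | $D/n$ |

The first row is the rate of Gao (2020). The height of the plateau in the third row has the form found by Diakonikolas et al. (2026) for dense regression, without inspection, when only the responses are contaminated.

**Theorem 3.** *Assume C1–C3.*

*(a) For every sufficiently small $\tau$ there is $K_\tau$ such that, if $\min(\varepsilon q,\varepsilon^2n)\ge K_\tau D$, Algorithm 1 satisfies*
$$\|\hat\beta-\beta\|^2\le(1+3\sqrt\tau)\,\frac{2D}{n_q}$$
*with probability tending to one, uniformly over $\beta$, $B$ and the contamination.*

*(b) If $D/n_q=o(\varepsilon^2/\Lambda)$ and $\min(q,k)=o(n)$, then*
$$R(q)=(1+o(1))\,\frac{2s\log(p/s)}{n-k}\Big(1+\frac kq\Big).$$

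The factor $2s\log(p/s)/(n-k)$ is the minimax risk for $n-k$ clean observations (Su and Candès, 2016). The first condition in (b) says that the risk lies below the plateau.

**Theorem 4.** *Assume C1–C3, except that $x\sim\mathcal N(0,\Sigma)$ for an unknown $\Sigma$ with unit diagonal and eigenvalues in $[1/K,K]$, where $K$ is known. There is $C$, depending on $K$ and $c_0$, such that if $\varepsilon q\ge CD$, a polynomial-time procedure with budget $q$ has squared error at most $CD/n_q$ with probability tending to one.*

## 3 Discussion

The theorems give a rule for planning quality control. Suppose that $k=o(n)$ and $n\varepsilon^2/D\to\infty$. A budget of order $k$ is then necessary and sufficient for the clean-data rate. With $q=k$ the minimax risk is asymptotically twice the clean risk, and with $q=10k$ it exceeds the clean risk by ten percent.

The optimal rule differs from checking the top of a ranked list and deleting the confirmed errors. When $q<k$, conspicuous outliers can fill such a list while the others bias the fit. In (3) every row has some chance of being inspected, and a confirmed outlier may receive a negative weight, which offsets similar outliers that were not inspected. The procedure therefore does not need to identify all the outliers.

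The results have limits. Inspections are assumed to be free of error, and the regression theorems assume Gaussian data with known noise variance. The estimator that attains the small-budget rates in Theorem 2 is not computationally efficient. We do not prove that the constant in Theorem 3(a) is optimal when both $q$ and $k$ are proportional to $n$. We report no simulations.

## 4 Conclusion

Once observations can be inspected, a single-case influence measure gives a guarantee that is unaffected by masking and swamping, provided that it sets inspection probabilities as in (2) and (3). In sparse Gaussian regression, under the conditions of Theorem 3(b), the resulting procedure is asymptotically minimax as $\tau\to0$. The cost of not knowing which $k$ observations are outliers is then the factor $1+k/q$.

## Supplement: Proofs

### S1 Proof of Theorem 1

The sum $S$ increases continuously from $0$ to $n$ with $\theta$, so $\theta$ exists. Clearly $\sum_i\pi_i\le q$ and $\mathbb Ew_i=1-B_i$. Moreover
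$$\operatorname{Var}w_i=(\eta_i-B_i)^2(\pi_i^{-1}-1)\le\frac Sq\,\frac{(\eta_i-B_i)^2}{\eta_i}.$$
Put $c_i=d_i(\eta_i-B_i)^2/\eta_i$. By (2), $d_i(1-\eta_i)=\eta_i/\theta$. Hence
$$c_i=d_i\eta_i=d_i-\eta_i/\theta\quad(i\notin B),\qquad c_i=(1-\eta_i)/\theta\quad(i\in B).\tag{4}$$
The weights are independent, so the mean squared error is at most
$$\frac Sq\sum_ic_i=\frac Sq\Big(\sum_{i\notin B}d_i+\frac{|B|-S}{\theta}\Big).$$
Since $S=k\ge|B|$, the theorem follows. ∎

### S2 Proof of Theorem 3(a)

Throughout, $\tau$ is fixed and $C$ does not depend on it. The assumptions give $k\ge D$, $k^2\ge nD$ and $\varepsilon q\ge D$.

**The pilot.** We use a standard fact. Given $N_0\ge Cs\log p$ clean Gaussian rows with covariance eigenvalues bounded above and below, the Lasso with penalty $C\sqrt{\log p/N_0}$ has squared error at most $Cs\log p/N_0$ with probability tending to one (Bickel et al., 2009; Raskutti et al., 2010).

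The pilot contains at least $c\tau q$ good rows with probability tending to one. For large $K_\tau$ we may therefore condition on a pilot for which $u=\beta-\tilde\beta$ satisfies $\|u\|\le\tau^2$. Let $G$ be the set of remaining good rows, and now let $B$ be the set of remaining outliers. The rows in $G$ are still independent copies of (1), and $N=|G|\ge(1-C\tau)(n-k)$.

**A regularity event.** Let $\eta_i^\circ$ be the value of $\eta_i$ before flagging. With probability tending to one, the following event $\mathcal E$ holds.

1. $\sum_Gd_i\le(1+2\tau)N$, $\ \sum_Gd_i^2\le Cn$ and $\max_G|r_i|\le C\sqrt{\log n}$.
2. For all $j$, $\ |\sum_G(1-\eta_i^\circ)(z_{ij}^2-\mu)|\le\tau k/8$ and $\sum_Gd_i\eta_i^\circ(z_{ij}^2-\mu)\le\tau n$.
3. For every set $J$ of $m$ columns, at most $\lceil m\log p\rceil$ good rows meet the flagging criterion.

Item 1 is standard.

For item 2, the Gaussian variables $r_i$ and $x_{ij}$ have correlation at most $\tau^2$ in absolute value. By Gebelein's inequality, so do any square-integrable functions of them. Since $\eta_i^\circ\le\theta d_i$, the means of the two sums are at most $C\tau^2k$ and $C\tau^2n$ in absolute value. By Bernstein's inequality, their deviations are $O(A^2\sqrt{n\log p})=o(k)$, uniformly in $j$.

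For item 3, Hoeffding's inequality shows that a good row meets the criterion with probability at most $\exp(-m\tau^2/(2A^4))\le1/n$. The chance that $l$ rows do so is at most $1/l!$. A union bound over $p^m$ sets finishes the argument.

**The leverage step.** This step is a variant of filtering (see Diakonikolas and Kane, 2019). Work on $\mathcal E$. The set $F$ of flagged good rows has size $O(\log^2p)=o(k)$. The good rows therefore always contribute at most $\tau k/4$, in absolute value, to each column statistic.

If a round takes place, the outliers contribute more than $3\tau k/4$ on average over $J$. Those not meeting the flagging criterion contribute at most $\tau k/2$. So more than $\tau k/(4A^2)$ new outliers are flagged. As there are at most $k$ outliers, fewer than $m$ violating columns remain when the step ends. Call this set $J_0$. Then
$$\sum_B(1-\eta_i)(z_{ij}^2-1)\le2\tau k\qquad(j\notin J_0).\tag{5}$$

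**The variance due to inspection.** Define $c_i$ as in S1. Formula (4) still holds, except that $c_i=d_i$ on $F$. Since $k/\theta=n-k$,
$$\sum_ic_i=\sum_Gd_i+\frac{|B|+|F|-S}{\theta}\le2(1+C\tau)N-\frac S\theta .$$
For $j\notin J_0$, inequality (5), item 2 and the Cauchy–Schwarz inequality give
$$\sum_i(z_{ij}^2-1)c_i\le\frac{2\tau k}{\theta}+\tau n+A^2\sum_Fd_i\le4\tau n .$$
Now use $S(2M-S/\theta)\le\theta M^2$, which holds for every $M$. Given the data,
$$\operatorname{Var}\Big(\frac1N\sum_iw_iz_{ij}r_i\Big)\le\frac{S}{q'N^2}\sum_iz_{ij}^2c_i\le(1+C\tau)\frac\theta q\qquad(j\notin J_0).\tag{6}$$
For $j\in J_0$ the same bound holds with an extra factor $A^2$. Since $d_i\ge\tau$, we also have $\operatorname{Var}(\sum_iw_i/N)\le C\theta/(\tau q)$.

Next we bound the summands in (6). We have $S\le\theta\sum_Gd_i+|F|+k\le Ck$. A centered summand vanishes if $\pi_i=1$. Otherwise its size is at most $A|r_i|\,|\eta_i-B_i|\,S/(Nq'\eta_i)$. For a good row this is $O(\varepsilon\sqrt{\log n}/q)$. For an outlier it is $O(1/q)$, because $(1-\eta_i)/\eta_i\le1/(\theta d_i)$ and $|r_i|/d_i\le\tau^{-1/2}$. Both bounds are $o((n_q\log p)^{-1/2})$, since $n_q\le q/\varepsilon$ and $\varepsilon q\ge D\gg\log^2p$.

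**Thresholding.** For a good row, $\mathbb Ez_{ij}r_i=(1-\tau)u_j$ by Gaussian integration by parts. The variable $z_{ij}r_i$ is sub-Gaussian with variance at most $1+C\tau$. Put
$$\xi_j=\frac1N\sum_iw_iz_{ij}r_i-(1-\tau)u_j .$$
This is the sampling error of the good rows plus the inspection error. Apply Bernstein's bound for the moment generating function first to the inspection error, given the data, and then to the sampling error. Since $1/(n-k)+\theta/q=1/n_q$,
$$\mathbb E\big[\exp(t\xi_j);\ \mathcal E,\ j\notin J_0\big]\le\exp\Big\{\frac{(1+C\tau)t^2}{2n_q}\Big\}\qquad\text{for }|t|\le4\sqrt{n_q\log p}.$$
Hence, for $0\le v\le v_0=3\sqrt{\log p/n_q}$,
$$\mathbb P(|\xi_j|>v,\ \mathcal E,\ j\notin J_0)\le2\exp\Big\{-\frac{n_qv^2}{2(1+C\tau)}\Big\}.\tag{7}$$
With probability tending to one, $|\xi_j|\le v_0$ for all $j\notin J_0$. In the same way, $|\xi_j|\le Av_0$ on $J_0$. Because $m=o(s)$, it follows that $\sum_{J_0}\xi_j^2=o(D/n_q)$.

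Let $\rho=N/\sum_iw_i$, so that $(\rho-1)^2=O_p(1/n_q)$. Then
$$Z-\beta=(\rho-1)u+\rho\,\xi/(1-\tau).$$
Let $T$ be the support of $\beta$. Soft thresholding is a contraction, so with probability tending to one
$$\|\hat\beta-\beta\|\le|\rho-1|+\lambda\sqrt s+2\|\xi_T\|+\Big\{\sum_{j\notin T}\big((1+2\tau)|\xi_j|-\lambda\big)_+^2\Big\}^{1/2}.$$
For small $\tau$, the right side of (7) at $v=\lambda/(1+2\tau)$ is at most $2s/p$. Integrating (7) up to $v_0$ shows that the coordinates outside $J_0$ contribute $O_p(s/n_q)$ to the squares of the last two terms. Thus $\|\hat\beta-\beta\|^2\le(1+o_p(1))s\lambda^2$. Finally, by Chebyshev's inequality, the budget is exceeded with probability at most $1/(\tau^2q)\to0$. ∎

### S3 An estimator for small budgets

**Lemma 1.** *Under the assumptions of Theorem 2,*
$$R(q)\le C\{D/n+\varepsilon^2(1+\varepsilon q)^{-1/2}+\varepsilon^2/\Lambda\}.$$

The data are first reduced to a short list of candidates. The counting argument resembles those used in list decoding (Diakonikolas et al., 2018). Inspection then selects a candidate by the method of Yatracos (1985).

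*Proof.* Let
$$M=\max\Big(2,\Big\lfloor\min\big\{\exp\sqrt{\varepsilon q},\ (n\varepsilon^2/D)^{1/4}\big\}\Big\rfloor\Big).$$
Then $\log M\asymp\min(\sqrt{1+\varepsilon q},\Lambda)$ and $M^2\sqrt{D/n}\le\varepsilon+4\sqrt{D/n}$.

For $s$-sparse $b,b'$, let $P_b$ be the law (1) with coefficient $b$, and put
$$H(b,b')=\{(x,y):|y-x^{\mathsf T}b|<|y-x^{\mathsf T}b'|\}.$$
Each such set is a Boolean combination of a bounded number of halfspaces with $(2s+1)$-sparse normals. These sets therefore have VC dimension at most $CD$. Let $\mathcal C$ consist of the intersections of at most $M$ of them or of their complements. Its VC dimension is at most $CM^2D$. With probability at least $0.99$, the empirical law of the good rows is within $C\sqrt{D/n}$ of $P_\beta$ on all the sets $H(b,b')$, and within $\zeta=CM\sqrt{D/n}$ on $\mathcal C$.

Let $P_n$ be the empirical law of all rows. On this event, $\beta$ belongs to
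$$\mathcal F=\{b\ s\text{-sparse}:\ P_n(E)\ge(1-\varepsilon)P_b(E)-\zeta\ \text{ for all }E\in\mathcal C\}.$$

Suppose that $b_1,\dots,b_M\in\mathcal F$ are at pairwise distances at least $\rho$. Partition the sample space according to the first $l$ that minimizes $|y-x^{\mathsf T}b_l|$. The cells belong to $\mathcal C$. Summing the inequality for $b_l$ on the $l$th cell gives
$$1+M\zeta\ge(1-\varepsilon)\,\mathbb E\int\max_l\varphi(y-x^{\mathsf T}b_l)\,dy\ge(1-\varepsilon)\{1+c\,\mathbb E\min(1,V)\},$$
where $V=\max_{l,l'}x^{\mathsf T}(b_l-b_{l'})$.

Sudakov's inequality gives $\mathbb EV\ge c\rho\sqrt{\log M}$. As $V$ is a seminorm of a Gaussian vector, $\mathbb EV^2\le C(\mathbb EV)^2$. The Paley–Zygmund inequality then yields
$$\min(1,\rho\sqrt{\log M})\le C(\varepsilon+\sqrt{D/n}).$$
The right side is less than one by assumption. So for $\rho=2C(\varepsilon+\sqrt{D/n})/\sqrt{\log M}$, a maximal $\rho$-separated subset $\mathcal L$ of $\mathcal F$ has fewer than $M$ elements. One of them, $b^*$, is within $\rho$ of $\beta$. If $M=2$, return the only element of $\mathcal L$.

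If $M\ge3$, then $1\le\log M\le\sqrt{\varepsilon q}$. Inspect each row with probability $\pi=q/(2n)$ and put $w_i=1-I_iB_i/\pi$. Since $q\ge1/\varepsilon$ is large, the budget is respected with probability at least $0.99$. Apply Bernstein's inequality given the data, with a union bound over $b,b',b''\in\mathcal L$. With probability at least $0.99$, for every $b\in\mathcal L$ and $H=H(b',b'')$,
$$\Big|\frac1n\sum_iw_i\{\mathbb 1_H(x_i,y_i)-P_b(H)\}-\frac{n-|B|}{n}\{P_\beta(H)-P_b(H)\}\Big|\le\zeta',$$
where $\zeta'=C\sqrt{D/n}+C\sqrt{\varepsilon\log M/q}$.

Let $\hat\beta$ minimize, over $b\in\mathcal L$, the largest absolute value of the first term over these sets $H$. The set $H(\hat\beta,b^*)$ attains the total variation distance between $P_{\hat\beta}$ and $P_{b^*}$. Hence
$$\mathrm{TV}(P_{\hat\beta},P_{b^*})\le C\{\mathrm{TV}(P_{b^*},P_\beta)+\zeta'\}.$$
Now $\mathrm{TV}(P_b,P_{b'})\asymp\min(1,\|b-b'\|)$, and the right side is small. Therefore $\|\hat\beta-\beta\|\le C(\rho+\zeta')$. The choice of $M$ gives the stated bound. ∎

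### S4 The main lower bound

**Lemma 2.** *Assume C1–C3 and $q/\log p\to\infty$. There is $c_1>0$ such that the following holds for every sufficiently small fixed $\tau$. Let $a\in[0,1]$, $\delta\in(0,1/4]$ and $\alpha\in(0,\varepsilon]$, all possibly depending on $n$, with $\mathbb P(\mathrm{Bin}(n,\alpha)>k)\le1/4$. Put $\vartheta=\alpha/(1-\alpha)$ and $t_0=c_1\tau^2\alpha$. If*
$$\delta^2\{(1-\alpha)(1-a)^2n+a^2q/\vartheta\}\le2(1-\sqrt\tau)L,\tag{8}$$
$$\delta^2n\big\{(1-a)^2\vartheta/\tau+\exp(-t_0^2/(4s\delta^2))\big\}\le\tau^2L,\tag{9}$$
*then $R(q)\ge(1-C\tau)s\delta^2$ for large $n$.*

In the construction, the outliers cancel a fraction $a$ of the signal. Their odds are nearly proportional to the squared residual, so inspecting extreme rows brings no extra information. A related many-point lower bound, without inspection, appears in Diakonikolas et al. (2026).

*Proof.* **The contamination.** Let $\bar t$ be $t$ clipped to $[-t_0,t_0]$. Define
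$$h(y)=\varphi(y)\Big\{(1-\tau)y^2+\tau\,\frac{\exp(4|y|)}{\mathbb E\exp(4|e|)}\Big\},\qquad g_t(y)=\varphi(y-t),\qquad f_t=\vartheta h-a(g_{\bar t}-g_0).$$
Since $|g_{\bar t}-g_0|\le Ct_0\exp(4|y|)\varphi$, a small $c_1$ ensures that
$$(1-\tau)\vartheta h\le f_t\le(1+\tau)\vartheta h\qquad\text{for all }t.\tag{10}$$

Generate independent rows as follows. Draw $x\sim\mathcal N(0,\mathbb I_p)$ and put $t=x^{\mathsf T}\beta$. Give $(y,\text{good})$ the density $(1-\alpha)g_t$, and give $(y,\text{outlier})$ the density $(1-\alpha)f_t$. As $\int f_t=\vartheta$, a row is an outlier with probability $\alpha$, independently of $x$. Conditionally on $B$, this is an admissible contamination whenever $|B|\le k$.

**The information in one row.** For densities $f,f'$ put $\chi=\int(f-f')^2/\min(f,f')$. Taylor's formula gives
$$z^{1+\tau}\le1+(1+\tau)(z-1)+\frac{\tau(1+\tau)}2\,\frac{(z-1)^2}{\min(1,z)}.$$
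Taking $z=f/f'$ and integrating against $f'$, we get
$$\int f\,(f/f')^\tau\le\exp\{\tau(1+\tau)\chi/2\}.\tag{11}$$

We compare two values $u,v$ of $t$. Put $\Delta=v-u$ and $\kappa=c_1\tau\ge2t_0$. Call the row *far* if $\max(|u|,|v|)>\kappa$.

Suppose first that the row is not far. With $\Gamma=|\Delta|(|y|+\kappa)\exp(\kappa|y|)\varphi(y)$, we have $|g_u-g_v|\le\Gamma$ and $|f_u-f_v|\le a\Gamma$. Also, for small $c_1$,
$$\frac{\Gamma^2}{\min(g_u,g_v)}\le\Delta^2\{y^2+C\kappa\exp(4|y|)\}\varphi\le\frac{\Delta^2h}{1-\tau}.\tag{12}$$
So the two laws of $y$ have $\chi\le C\Delta^2$. If in addition $|u|,|v|\le t_0$, their densities differ by exactly $(1-\alpha)(1-a)(g_u-g_v)$, and
$$\chi\le(1-\alpha)(1-a)^2\Delta^2/(1-\tau).\tag{13}$$

Given $y$, the row is an outlier with probability $\omega_t=f_t/(g_t+f_t)$. Say that $\omega_u\le\omega_v=:\omega$. The two conditional laws of the status satisfy
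$$\chi\le\frac{(\omega_v-\omega_u)^2}{\omega_u(1-\omega_v)}=\frac{(g_uf_v-g_vf_u)^2}{(g_u+f_u)(g_v+f_v)\,f_u\,g_v}.$$
Now $|g_uf_v-g_vf_u|\le\Gamma(f_t+ag_t)$ for both $t=u$ and $t=v$. By (10) and (12),
$$\chi\le\frac{\Delta^2\{a+(1-a)\omega\}^2}{(1-\tau)^2\vartheta}\le(1+C\tau)\frac{a^2\Delta^2}{\vartheta}+\frac{C(1-a)^2\Delta^2\omega^2}{\tau\vartheta}.\tag{14}$$
Here $\omega\le C\vartheta\exp(5|y|)$, so $\mathbb E(\omega^2\mid x)\le C\vartheta^2$ under either law.

For a far row we compare the joint laws of $y$ and the status. By (10),
$$\chi\le2\{\exp(\Delta^2)-1\}+\frac{C(\bar u-\bar v)^2}{\tau\vartheta}\le C\Delta^2\exp(\Delta^2).\tag{15}$$
For the last step, if $|\Delta|\le\kappa/2$ then $\bar u=\bar v$. Otherwise $t_0^2/(\tau\vartheta)\le\kappa^2\le4\Delta^2$.

**Reduction to one block.** We use the usual block prior (see Su and Candès, 2016). Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. In each block, independently, one uniformly chosen coefficient equals $\delta$. All other coefficients vanish.

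The *list* of a block consists of its $\lceil\tau^{-2}\rceil$ coordinates with the largest $|\hat\beta_j|$. If the list misses the true coordinate $j$, the squared error on that block is at least $(1-\tau)^2\delta^2$. Indeed, either $|\hat\beta_j|\le\tau\delta$, or every coordinate in the list has error at least $\tau\delta$.

We show that each list contains the true coordinate with probability at most $C\tau$. Markov's inequality then gives $\|\hat\beta-\beta\|^2\ge(1-C\tau)s\delta^2$ with probability at least $1/2$. Since $\mathbb P(|B|>k)\le1/4$, this proves the lemma.

Fix a block and condition on the coefficients in the other blocks. Let $\mathbb P_j$ be the law when coordinate $j$ of the block is active. Let $\mathbb P_0$ be the law when the whole block vanishes. The design $X$ has the same law under all of them. We may assume that exactly $q$ distinct rows are inspected.

**Sequential inspection.** A procedure might favor rows that are informative about a particular coordinate. Say that $j$ is *exhausted* if the sum of $x_{ij}^2$ over the inspected rows exceeds $(1+\tau)q$. Let $\nu=\lceil32\tau^{-2}\log n\rceil$, and let $\mathcal X$ be the event that no set of $q$ rows exhausts $\nu$ columns. A chi-square tail bound gives
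$$\mathbb P(\mathcal X^c)\le n^qp^\nu\exp(-\tau^2q\nu/8)\to0 .$$
Let $E_j$ be the event that $\mathcal X$ holds and that $j$ is in the list or is exhausted. At most $2\nu$ of these events occur together, so
$$\sum_j\mathbb P_0(E_j)\le2\nu.\tag{16}$$

Fix $j$. Let $u_i$ and $v_i=u_i+\delta x_{ij}$ be the values of $t$ in row $i$ under $\mathbb P_0$ and $\mathbb P_j$. Reveal the following, in order:

1. the design $X$ and the procedure's randomization;
2. all responses, together with the status of every far row;
3. the status of each inspected row, stopping just before an inspection that would exhaust $j$.

This information determines whether $E_j$ occurs. Let $\mathcal R_j$ be its likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$, and let $\chi_{\rm tot}$ be the sum of the conditional values of $\chi$ over the successive revelations. Iterating (11) gives
$$\mathbb E_j\exp\{\tau\log\mathcal R_j-\tau(1+\tau)\chi_{\rm tot}/2\}\le1.$$
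Thus $\log\mathcal R_j\le(1+\tau)\chi_{\rm tot}/2+\tau L$, except with $\mathbb P_j$-probability at most $\exp(-\tau^2L)=o(1)$.

By (13)–(15) and the stopping rule,
$$\chi_{\rm tot}\le(1+C\tau)\delta^2\Big\{(1-\alpha)(1-a)^2\sum_{i=1}^nx_{ij}^2+\frac{a^2q}{\vartheta}\Big\}+Y.$$
The remainder $Y$ has two parts.

- The first is the last term of (14), summed over all rows that are not far. Its mean is at most $Cn\delta^2(1-a)^2\vartheta/\tau$.
- The second is $C\Delta_i^2\exp(\Delta_i^2)$, summed over the rows with $\max(|u_i|,|v_i|)>t_0$. Both $u_i$ and $v_i$ are centered Gaussian with variance at most $s\delta^2$. By the Cauchy–Schwarz inequality, the mean of this part is at most $Cn\delta^2\exp(-t_0^2/(4s\delta^2))$.

By (9) and Markov's inequality, $Y\le\tau L$ except with probability $C\tau$. Also $\sum_ix_{ij}^2\le(1+\tau)n$ with probability tending to one. For small $\tau$, condition (8) now gives $\log\mathcal R_j\le(1-\tau)L$, except with $\mathbb P_j$-probability $C\tau+o(1)$. Therefore
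$$\mathbb P_j(E_j)\le C\tau+o(1)+\exp\{(1-\tau)L\}\,\mathbb P_0(E_j).$$
By (16), the last term has average over $j$ at most $4\nu\exp(-\tau L)$, which tends to zero by C1. ∎

### S5 A lower bound for small budgets

**Lemma 3.** *Assume C2 and C3. If $\ell=\lceil\sqrt{1+\varepsilon q}\,\rceil\le s$, then $R(q)\ge c\varepsilon^2/\ell$.*

*Proof.* Let $c_2$ be a small constant and put $\delta=c_2\varepsilon/\ell$. The first $\ell$ coefficients are independent and uniform on $\{\pm\delta\}$, and the others vanish. Put $W^2=\ell^{-1}\sum_{j\le\ell}x_j^2$. Then $t=x^{\mathsf T}\beta$ satisfies $|t|\le\rho:=c_2\varepsilon W$. With $g_t$ as in S4, define
$$H(x,y)=(1+|y|+\rho)^2\sup_{|t|\le\rho}g_t(y),\qquad f_t=c_2\varepsilon(1+W^2)H+g_0-g_t .$$
For $|t|\le\rho$ we have $|g_t-g_0|\le\rho H$, so $f_t\ge c_2\varepsilon(1+W^2)H/2$. Since $\int H\,dy\le C(1+\rho)^3$, the mass $\vartheta=\mathbb E\int f_t\,dy$ is at most $Cc_2\varepsilon$. It does not depend on $\beta$.

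Generate independent rows, giving good rows and outliers the densities $g_t/(1+\vartheta)$ and $f_t/(1+\vartheta)$ with respect to $\mathcal N(0,\mathbb I_p)\otimes dy$. The good rows follow (1), and $\mathbb P(|B|>k)\le Cc_2\le1/10$. The sum $g_t+f_t$ does not depend on $t$, so only the inspections carry information about $\beta$.

Consider the status of one row, given its data. The probability that it is good has derivative in $t$ at most $(|y|+\rho)\sup g_t/(g_t+f_t)$ in absolute value. The log odds has derivative at most $(|y|+\rho)(g_t+f_t)/f_t$ in absolute value. The symmetrized Kullback–Leibler divergence of two Bernoulli laws is the product of the differences of these two quantities. Changing $t$ by $\Delta$ within $[-\rho,\rho]$ therefore gives a divergence of at most
$$\frac{2\Delta^2}{c_2\varepsilon(1+W^2)}.$$

Flipping the $j$th sign gives $|\Delta|=2\delta|x_j|$. By the chain rule, for every $\beta$ and every sequential procedure, the divergences from $\beta$ to its $\ell$ neighbors sum to at most
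$$\frac{8q\delta^2\ell}{c_2\varepsilon}=\frac{8c_2\varepsilon q}{\ell}\le8c_2\ell .$$
We finish with Assouad's argument, as in adaptive sensing (Arias-Castro et al., 2013). By Pinsker's inequality, the expected number of wrong signs is at least $(1-2\sqrt{c_2})\ell/2\ge0.45\,\ell$. So with probability at least $1/4$, at least $\ell/4$ signs are wrong and the squared error is at least $\ell\delta^2/4$. Subtracting $\mathbb P(|B|>k)$ leaves more than $1/10$. ∎

### S6 Proofs of Theorem 2 and Theorem 3(b)

*Upper bound in Theorem 2.* Fix $\tau$. Lemma 1 gives the second term in the minimum. If $\min(\varepsilon q,\varepsilon^2n)\ge K_\tau D$, Theorem 3(a) gives $R(q)\le C(D/n+\varepsilon D/q)$. Otherwise $\varepsilon^2\le C(D/n+\varepsilon D/q)$, and the same bound follows from Lemma 1.

*Lower bound in Theorem 2.* Put $r=\min(\varepsilon D/q,\varepsilon^2/\Lambda)$. When applying Lemma 2 we may assume that $q\ge D$, because raising a smaller $q$ to $\lceil D\rceil$ cannot increase $R(q)$ and does not change $r$. Fix a small $\tau$ and take $\alpha=\varepsilon/4$.

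- With $a=0$ and $\delta^2=cL/n$, Lemma 2 gives $R(q)\ge cD/n$.
- With $a=1$ and $s\delta^2=cr$, condition (8) holds for small $c$. The exponential in (9) is at most $\exp(-\Lambda)\le D/(n\varepsilon^2)$, so (9) holds too. Hence $R(q)\ge cr$.

Return to the original $q$. If $\lceil\sqrt{1+\varepsilon q}\,\rceil\le s$, Lemma 3 supplies the term $\varepsilon^2/\sqrt{1+\varepsilon q}$. Otherwise this term is at most $\varepsilon^2/\Lambda$, because $\Lambda\le s$ by C1, and the bound $cr$ suffices. ∎

*Proof of Theorem 3(b).* Since $n_q\le\min(n,q/\varepsilon)$, the first hypothesis implies $\min(\varepsilon q,\varepsilon^2n)/D\to\infty$. Part (a) then applies for every small $\tau$ and gives the upper bound.

For the lower bound, apply Lemma 2 with
$$\alpha=(1-\tau)\varepsilon,\qquad a=\frac{k}{k+q},\qquad\delta^2=\frac{2(1-2\sqrt\tau)L}{n_q}.$$
The binomial condition holds because $k\to\infty$. Since $(n-k)\{(1-a)^2+a^2q/k\}=n_q$, the bracket in (8) is at most $(1+C\tau)n_q$. So (8) holds.

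In (9), the first term is at most $CL(1-a)\varepsilon/\tau\le CL\min(q,k)/(\tau n)=o(L)$. Since $s\delta^2=o(\varepsilon^2/\Lambda)$, the second term is eventually at most $\delta^2n\exp(-\Lambda)\le Ls\delta^2/\varepsilon^2=o(L)$. Letting $\tau\to0$ completes the proof. ∎

### S7 Proof of Theorem 4

Constants may now depend on $K$. We use iterative hard thresholding with an enlarged sparsity level, as in Jain et al. (2014).

Let $\psi$ denote clipping to $[-1,1]$, and put $\mu_1=\mathbb P(|e|\le1)$. Define $Q_j(b)=\mathbb E\,\psi(x_j)\psi(y-x^{\mathsf T}b)$. Expand both odd functions in Hermite polynomials. The linear term is $\mu_1\mathbb P(|y-x^{\mathsf T}b|\le1)\{\Sigma(\beta-b)\}_j$, and the rest is at most $\{\Sigma(\beta-b)\}_j^2$ in absolute value. Hence
$$\|Q(b)-\mu_1^2\Sigma(\beta-b)\|\le C\|\beta-b\|^2\qquad\text{for }\|\beta-b\|\le1.\tag{17}$$

Let $s'$ be a large constant multiple of $s$, and let $\bar Q(b)$ be the corresponding average over the good rows. With probability tending to one,
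$$\|\{\bar Q(b)-Q(b)\}_U\|\le C\sqrt{D/n}\tag{18}$$
for all $|U|\le2s'$ and all $s'$-sparse $b$ with $\|b-\beta\|\le1$. Indeed, for a unit vector $v$, the variable $\sum_jv_j\psi(x_j)$ is centered and sub-Gaussian by Gaussian concentration. It stays sub-Gaussian after multiplication by the bounded factor $\psi(y-x^{\mathsf T}b)$. A $p^{-3}$-net of the sparse pairs $(v,b)$ has log-cardinality $O(D)$, and the discretization error is negligible. A union bound gives (18).

At iteration $t$, inspect each row afresh with probability $q_t/n$. Let $\hat Q_t$ be the weighted average of the vectors $(\psi(x_{ij})\psi(y_i-x_i^{\mathsf T}b_{t-1}))_j$ with weights $1-nI_iB_i/q_t$. Apply Bernstein's inequality to its numerator and denominator, given the data and the past. If $q_t\ge D$, then with probability at least $1-p^{-2}$,
$$\|\hat Q_t-\bar Q(b_{t-1})\|_\infty\le C\big(\sqrt{\varepsilon\log p/q_t}+\log p/q_t\big).\tag{19}$$

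Let $b_t$ keep the $s'$ entries of $v=b_{t-1}+\hat Q_t/(K\mu_1^2)$ that are largest in absolute value. Let $U$ be the union of the kept coordinates and the support of $\beta$. At most $s$ coordinates of $U$ are discarded, and at least $s'-s$ kept coordinates lie outside the support of $\beta$. Therefore
$$\|b_t-\beta\|\le\big(1+\sqrt{s/(s'-s)}\big)\|(v-\beta)_U\|.$$
The matrix $\mathbb I-\Sigma/K$ has norm at most $1-K^{-2}$. Put $\rho=1-K^{-2}/2$. As long as $\|b_{t-1}-\beta\|$ is below a small constant, (17)–(19) give
$$\|b_t-\beta\|\le\rho\|b_{t-1}-\beta\|+C\Big(\sqrt{\frac Dn}+\sqrt{\frac{\varepsilon D}{q_t}}+\frac{\sqrt s\log p}{q_t}\Big).\tag{20}$$

Obtain $b_0$ by keeping the $s'$ largest entries of a pilot Lasso based on $\lfloor q/2\rfloor$ random inspections, so that $\|b_0-\beta\|\le C\sqrt{D/q}$. Run $T=\lceil\log\varepsilon/\log\rho\rceil$ iterations with $q_t=cq\rho^{(T-t)/2}$, where $c$ is chosen so that $\sum_tq_t\le q/4$. Stop if the budget would be exceeded, which has probability tending to zero.

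Both $n$ and $q_t\ge c\sqrt\varepsilon\,q$ are at least large multiples of $D$, so all iterates remain close enough to $\beta$ for (20) to apply. Summing the geometric series, and using $\rho^T\le\varepsilon$ and $\varepsilon q\ge\log p$, we obtain
$$\|b_T-\beta\|^2\le C(D/n+\varepsilon D/q)\le CD/n_q.\qquad∎$$
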